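# On the Exact Worst-Case Relationship between Data Efficiency and Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Mussmann and Liang (2018) found that the label savings of uncertainty sampling for logistic regression grow like the inverse error rate, up to a constant that depends on the distribution. We ask how much a low error rate guarantees to *any* active learner. For well-specified logistic regression in $\mathbb R^d$ with error at most $\eta$, we determine exactly the largest asymptotic data efficiency that can be guaranteed. With $K=1/(4\eta(1-\eta))$, it lies between $\max\{1,K/d\}$ and $1+(K-1)/d$, and it equals $1$ if and only if $d\ge(2K-1)^2$. Two-stage uncertainty sampling with an explicit share of random queries is optimal. We also show that calibration cannot replace well-specification: under the assumptions stated by Mussmann and Liang, both their lower bound and their upper bound can fail.

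## 1 Introduction

Whether to use active learning must be decided before most labels are collected, so it is useful to have a simple predictor of its benefit. Mussmann and Liang (2018) proposed the limiting error $\mathrm{Err}$. Across 21 datasets, they found that data efficiency (the factor by which active learning reduces the number of labels) tracks $1/\mathrm{Err}$. For a two-stage version of uncertainty sampling, they gave the asymptotic lower bound $s/(4\,\mathrm{Err})$. Here $s\in(0,1]$ compares the spread of the inputs on the decision boundary with their spread elsewhere.

This leaves open whether the factor $s$ comes from the analysis, the algorithm, or the problem. Later work gives some reason to hope that it can be removed. Hanneke (2025) showed that, for every concept class, active learning improves the leading term of the minimax agnostic sample complexity by a factor proportional to the best error, with no disagreement coefficient.

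How much data efficiency does low error guarantee on a given distribution, if we may use any algorithm? We answer this exactly for well-specified logistic regression. If the error is at most $\eta$ and $K=1/(4\eta(1-\eta))$, the best guarantee in dimension $d$ is

$$
\max_{0\le r\le1}\ \frac{K\,(1+r\sqrt d)^2}{\big(1+(K-1)r^2\big)\,(r+\sqrt d)^2}.\tag{1}
$$

This is of order $1+1/(d\eta)$, so the inverse-error law loses a factor of the dimension. For $d\ge(2K-1)^2$, no saving at all can be guaranteed. At 10% error, this happens from $d=21$ on.

The impossibility holds for fully sequential learners that know the input distribution and may output any classifier. The matching guarantee comes from the two-stage algorithm of Mussmann and Liang, with its share of random queries set to the right value.

Our main theorem (Theorem 3.1) gives the exact answer for every $s<1$ as well. It shows that the best dimension-free guarantee for any algorithm is $\max\{1,sK\}$. A second result (Theorem 3.2) gives calibrated distributions that contradict Theorems 4.1 and 4.2 of Mussmann and Liang as stated.

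## 2 Setup

### 2.1 Logistic Regression

An input $x$ consists of $d\ge1$ real features and a constant coordinate $1$ for the bias. Its label is $y\in\{-1,1\}$. Let $\sigma(t)=1/(1+e^{-t})$ and $\ell_w(x,y)=-\log\sigma(y\,w\cdot x)$.

For a distribution $P$ over $(x,y)$, let $w^*$ minimize $\mathbb E\,\ell_w$. We write $\mathrm{Err}(w)$ for the zero-one error of $\mathrm{sgn}(w\cdot x)$, and $\mathrm{Err}=\mathrm{Err}(w^*)$. The passive learner returns the maximum likelihood estimate (MLE) on $n$ random examples. Whenever an MLE does not exist or is not unique, the output is arbitrary.

### 2.2 Active Learners

An *active learner* with budget $n$ adaptively chooses $n$ points in the support of the input distribution. For each, it receives a fresh label drawn from $P(y\mid x)$. It then outputs a measurable classifier. It may be randomized and may know the input distribution. This includes every pool-based algorithm, with any pool size.

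The two-stage algorithm $\mathrm{US}_\alpha$ of Mussmann and Liang has a parameter $\alpha\in(0,1]$ and uses an i.i.d. pool of $n_{\rm pool}$ inputs.

1. Label $n_{\rm seed}$ random pool points and compute their MLE $w_0$.
2. For each of the other $n-n_{\rm seed}$ queries, take a random unqueried pool point with probability $\alpha$. Otherwise take the unqueried point minimizing $|w_0\cdot x|$.
3. Return the MLE on the examples from step 2.

### 2.3 Data Efficiency

For a learner $\mathcal A$, let $\mathcal E_n(\mathcal A)$ be its expected error with budget $n$, minus $\mathrm{Err}$. Following Mussmann and Liang, let $n_{\mathcal A}(\epsilon)=\sup\{n:\mathrm{Err}+\mathcal E_n(\mathcal A)\ge\epsilon\}$, with $\sup\emptyset=0$. Their guarantee concerns all $\epsilon$ sufficiently close to $\mathrm{Err}$, so we study

$$
\mathrm{DE}(\mathcal A,P)=\liminf_{\epsilon\downarrow\mathrm{Err}}\frac{n_{\rm passive}(\epsilon)}{n_{\mathcal A}(\epsilon)}.
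$$

Both learners face the same distribution, which stays fixed as $\epsilon$ decreases.

### 2.4 Data Efficiency Dependence on Dimension

The table evaluates our formulas at 1% error, where $1/(4\,\mathrm{Err})=25$.

| $d$ | 1 | 4 | 25 | 100 | 2451 |
|---|---|---|---|---|---|
| Best guarantee of any learner | 25.25 | 6.87 | 1.90 | 1.20 | 1 |
| Optimal $\alpha$ | $\to0$ | 0.08 | 0.46 | 0.77 | 1 |
| Guarantee of $\mathrm{US}_\alpha$ as $\alpha\to0$ | 25.25 | 6.31 | 1.01 | 0.25 | 0.01 |

## 3 Theoretical Analysis

### 3.1 Sketch of Main Result

A decision boundary has $d$ degrees of freedom: one offset and $d-1$ tilts. In each direction, we compare the Fisher information of a label on the boundary with that of a random label.

For the offset, low error forces this ratio to be at least $K$. For the tilts it forces nothing. Confidently classified points may lie far out along the boundary, where their leverage compensates for their predictable labels.

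Suppose every tilt has ratio $\lambda$. The passive excess error is then proportional to $K+(d-1)\lambda$. If a fraction $\alpha$ of the queries are random and the rest are on the boundary, a direction with ratio $\lambda$ contributes

$$
\psi(\alpha,\lambda)=\frac{\lambda}{\alpha+(1-\alpha)\lambda}.
$$

The data efficiency is therefore

$$
f(\alpha,\lambda)=\frac{K+(d-1)\lambda}{\psi(\alpha,K)+(d-1)\psi(\alpha,\lambda)}.\tag{2}
$$

We show that the game between all learners and all distributions reduces to the game in which the learner picks $\alpha$ and the adversary picks $\lambda$. An eigenvalue argument shows that no distribution is worse than the ones just described. A construction then realizes them on a support where no querying strategy beats a mixture of random and boundary queries.

### 3.2 Notation

Let $t=w^*\cdot x$, and let $z\in\mathbb R^{d-1}$ be the feature coordinates parallel to the decision boundary. Put $u=(1,z)$. The MLE and $\mathrm{US}_\alpha$ are affine invariant, so we take $x=(t,u)$ and $w^*=(1,0)$. Subscripts $t$ and $u$ denote the corresponding blocks.

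Let $p(t,z)$ be the input density, $p_0=\int p(0,z)\,dz$, and $g(t)=\sigma(t)\sigma(-t)$. Define

$$
v=\mathbb E\,g(t),\qquad C=\mathbb E[uu^\top\mid t=0],\qquad C_1=\mathbb E[g(t)uu^\top]/v.
$$

The constant $s(P)$ of Mussmann and Liang is the largest $s$ with $C\succeq sC_1$.

The passive Fisher information is $\mathcal I=\mathbb E[g(t)xx^\top]$. Its Schur complement is $M=\mathcal I_{uu}-\mathcal I_{ut}\mathcal I_{tt}^{-1}\mathcal I_{tu}$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M^{-1}C/4$. These are the information ratios in the sketch.

### 3.3 Assumptions

**Assumption 1 (Pool and seed).** For $\mathrm{US}_\alpha$, we have $n_{\rm pool}=\omega(n)$, $n_{\rm seed}=o(n)$, and $n_{\rm seed}=\Omega(n^\rho)$ for some $\rho>0$.

**Assumption 2 (Inputs).** The non-bias part of $w^*$ is nonzero, $p$ is continuous with compact support, and $p_0>0$.

**Assumption 3 (Well-specification).** $P(y\mid x)=\sigma(yt)$.

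Assumption 2 makes $C$ and $\mathcal I$ positive definite. For Theorem 3.2, we weaken Assumption 3.

**Assumption 3′.** There is $t_0>0$ such that $P(y\mid x)=\sigma(yt)$ whenever $|t|\le t_0$.

Fix $\eta\in(0,1/2)$ and $s\in[0,1)$. Let $\mathcal P(d,\eta,s)$ be the set of distributions that satisfy Assumptions 2 and 3 and have $\mathrm{Err}\le\eta$ and $s(P)\ge s$. Our goal is to compute

$$
\mathrm{DE}^*(d,\eta,s)=\sup_{\mathcal A}\ \inf_{P\in\mathcal P(d,\eta,s)}\mathrm{DE}(\mathcal A,P).
$$

Throughout, $K=1/(4\eta(1-\eta))>1$ and $\Lambda=\{\lambda>0:sK\le\lambda\le K\}$.

### 3.4 Proofs

The lemmas, Corollary 3.1 and Theorem 3.2 are proved in the appendix.

#### 3.4.1 Rates Lemmas

The first lemma turns learning curves into data efficiency.

**Lemma 3.1.** Suppose $n\mathcal E_n(\text{passive})\to c_0>0$, and let $c>0$. If $n\mathcal E_n(\mathcal A)\to c$, then $\mathrm{DE}(\mathcal A,P)=c_0/c$. If $\limsup_n n\mathcal E_n(\mathcal A)\ge c$, then $\mathrm{DE}(\mathcal A,P)\le c_0/c$.

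Next is the learning curve of $\mathrm{US}_\alpha$. In the well-specified case, this is the calculation of Mussmann and Liang. We need its sandwich form. Let $\tilde C$ be $C$ padded with a zero row and column for $t$, and define

$$
A_\alpha=\alpha\mathcal I+\tfrac{1-\alpha}4\tilde C,\qquad B_\alpha=\alpha\,\mathbb E[\sigma(-yt)^2xx^\top]+\tfrac{1-\alpha}4\tilde C.
$$

**Lemma 3.2.** Under Assumptions 1, 2 and 3′,

$$
n\mathcal E_n(\mathrm{US}_\alpha)\to\frac{p_0}4V_\alpha,\qquad V_\alpha=\mathrm{tr}\big(C\,(A_\alpha^{-1}B_\alpha A_\alpha^{-1})_{uu}\big).
$$

Likewise, $n\mathcal E_n(\text{passive})\to p_0V_1/4$.

Under Assumption 3, $B_\alpha=A_\alpha$, and the Schur complement of $A_\alpha$ is $\alpha M+(1-\alpha)C/4$. Hence

$$
V_\alpha=4\sum_i\psi(\alpha,\lambda_i),\qquad \mathrm{DE}(\mathrm{US}_\alpha,P)=\frac{\sum_i\lambda_i}{\sum_i\psi(\alpha,\lambda_i)}.\tag{3}
$$

A general learner can be perfect on one distribution by guessing its weights, so a bound for all learners needs a family of distributions. Fix a continuous density $p$ with compact support. For $\theta\in\mathbb R^d$, let $P_\theta$ have input density $p$ and labels $P_\theta(y\mid x)=\sigma(y(t-\theta\cdot u))$. Put

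$$
p_\theta=\int p(\theta\cdot u,z)\,dz,\qquad C_\theta=\frac1{p_\theta}\int uu^\top p(\theta\cdot u,z)\,dz.
$$

**Lemma 3.3.** Fix a learner $\mathcal A$ and a positive definite $d\times d$ matrix $G$. For Lebesgue-almost every $\theta$ with $p_\theta>0$, the excess error under $P_\theta$ satisfies

$$
\limsup_n\ n\mathcal E_n(\mathcal A)\ge\frac{p_\theta}4\Gamma_\theta,\qquad
\Gamma_\theta=\frac{(\mathrm{tr}\,C_\theta G)^2}{\max_{(t,z)\in\operatorname{supp}p}\ g(t-\theta\cdot u)\,u^\top GC_\theta Gu}.
$$

The matrix $G$ acts as a dual certificate. It reduces a statement about all adaptive strategies to a maximum over single points.

#### 3.4.2 Specific Calculations for the Worst Case

**Lemma 3.4.** For every $P\in\mathcal P(d,\eta,s)$ and $\alpha\in(0,1]$,

$$
\mathrm{DE}(\mathrm{US}_\alpha,P)\ge\inf_{\lambda\in\Lambda}f(\alpha,\lambda).
$$

**Lemma 3.5.** For every $\lambda\in\Lambda$ and every learner $\mathcal A$,

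$$
\inf_{P\in\mathcal P(d,\eta,s)}\mathrm{DE}(\mathcal A,P)\le\max_{\alpha\in[0,1]}f(\alpha,\lambda).
$$

For $\mathcal A=\mathrm{US}_\alpha$, the right side can be replaced by $f(\alpha,\lambda)$.

The input distributions in Lemma 3.5 are mixtures of $O(d)$ truncated, mollified Gaussians. They do not depend on the learner.

#### 3.4.3 Results

**Theorem 3.1.** For all $d\ge1$, $\eta\in(0,1/2)$ and $s\in[0,1)$,

$$
\mathrm{DE}^*(d,\eta,s)=\max_{\alpha\in[0,1]}\ \inf_{\lambda\in\Lambda}f(\alpha,\lambda).
$$

The worst-case data efficiency of $\mathrm{US}_\alpha$ is exactly $\inf_\Lambda f(\alpha,\cdot)$. In particular, the supremum over all learners equals the supremum over two-stage uncertainty sampling.

*Proof.* The claim about $\mathrm{US}_\alpha$ follows from Lemmas 3.4 and 3.5. Since $\psi(\alpha,\lambda)\le1/(1-\alpha)$, we have $f(\alpha,\lambda)\ge(1-\alpha)f(0,\lambda)$. Allowing $\alpha=0$ therefore does not change the supremum, and

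$$
\sup_\alpha\inf_\lambda f\le\mathrm{DE}^*\le\inf_\lambda\max_\alpha f.
$$

Sion's theorem (1958) states that $\min_X\sup_Y\phi=\sup_Y\min_X\phi$ if $X$ is compact and convex, $Y$ is convex, and $\phi$ is continuous, quasi-convex on $X$ and quasi-concave on $Y$. We apply it to $\phi=1/f$ on $[0,1]\times\Lambda$. The function $\psi$ is convex in $\alpha$ and concave in $\lambda$. Thus $1/f$ is convex in $\alpha$. In $\lambda$, it is a concave function divided by a positive affine one, and so is quasi-concave. The two bounds agree. ∎

When only the error is known, the game has an explicit solution. Let $D(r)$ be the expression maximized in (1).

**Corollary 3.1.** Let $s=0$.

1. If $r\in(0,1]$ and $\alpha=Kr^2/(1+(K-1)r^2)$, the worst-case data efficiency of $\mathrm{US}_\alpha$ is $D(r)$. It tends to $K/d$ as $\alpha\to0$.
2. $\mathrm{DE}^*=\max_{[0,1]}D$, and $\max\{1,K/d\}\le\mathrm{DE}^*\le1+(K-1)/d$.
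3. $\mathrm{DE}^*=1$ if and only if $d\ge(2K-1)^2$. For smaller $d$, the maximizer is the unique $r\in[0,1)$ with
$$(K-1)\,r\,(\sqrt d+2r+\sqrt d\,r^2)=d-1.$$

We can now say how far the bound $s/(4\,\mathrm{Err})$ can be improved.

**Corollary 3.2.** We have

$$
\mathrm{DE}^*(d,\eta,s)\ge\frac{1+(d-1)s}{4d\,\eta(1-\eta)},
$$

with equality when $sK\ge1$. As $d\to\infty$, $\mathrm{DE}^*(d,\eta,s)\to\max\{1,sK\}$.

*Proof.* The right side is $\inf_\Lambda f(0,\cdot)$. For $\lambda\ge1$, we have $\psi(\alpha,\lambda)\ge1=\psi(0,\lambda)$, so $\alpha=0$ is optimal when $sK\ge1$. When $sK<1$, the choices $\alpha=1$ and $\lambda=1$ give $1\le\mathrm{DE}^*\le1+(K-1)/d$. ∎

Finally, we turn to the assumption on the labels. In place of well-specification, Mussmann and Liang assume calibration, $P(y\mid t)=\sigma(yt)$, together with local conditions at the boundary. For product distributions symmetric in $t$, which have $s=1$, their Theorem 4.2 places the data efficiency between $1/(4\,\mathrm{Err})$ and $1/(2\,\mathrm{Err})$ for small $\alpha$. In fact, it can range from a constant to order $1/\mathrm{Err}^2$.

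**Theorem 3.2.** Let $d\ge2$, $\eta\in(0,1/2)$ and $q\in[0,1)$. There are distributions $Q_\delta$ satisfying all the distributional assumptions of Mussmann and Liang (their Assumptions 3–8), with $p(t,z)=p(t)p(z)$ and $p(t)=p(-t)$, such that $\mathrm{Err}\to\eta$ as $\delta\to0$ and

$$
\lim_{\delta\to0}\lim_{\alpha\to0}\mathrm{DE}(\mathrm{US}_\alpha,Q_\delta)=\frac Kd+\frac{d-1}{4d}\left(\frac q{\eta^2}+\frac{1-q}{(1-\eta)^2}\right).
$$

For $d=2$ and $\eta=0.01$, the limit is about $12.75$ at $q=0$ and about $638$ at $q=1/2$. The claimed interval is $(25,50)$.

The gap in their argument is in the calculation of the passive gradient covariance, where $\mathbb E[x_ix_j\sigma(-yt)^2\mid t]$ is split into a product. This step is valid under well-specification. Calibration, however, lets the label noise depend on $z$.

## 4 Discussion and Related Work

Comparing sampling schemes through Fisher information is standard. Chaudhuri et al. (2015) and Sourati et al. (2017) do so for the log loss, and Kolossov et al. (2023) for general smooth test losses. Setoudehtazangi and McLachlan (2026) characterize the best design for the zero-one loss. These works optimize the design for a given distribution. Our contribution is the exact worst case of the resulting gain over all distributions with a given error.

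The tools in Section 3.4.1 are classical. Lemma 3.2 uses the sandwich covariance (White, 1982). Lemma 3.3 combines the van Trees argument (Gill and Levit, 1995), the duality of optimal design (Pukelsheim, 2006), and Le Cam's (1953) principle that superefficiency is confined to a null set.

Ţifrea et al. (2023) show that margin-based sampling can lose to passive learning even on noiseless data. Their result concerns that sampling rule, with far fewer labels than dimensions. The obstruction here applies to every learner and persists as the budget grows. In the positive direction, Fu and Ning (2026) obtain large gains in parameter estimation for imbalanced logistic regression. They assume a lower bound on the information near the boundary, which plays a role similar to $s$.

There is no conflict with the minimax theorem of Hanneke (2025). That theorem compares the worst case for active learning with the worst case for passive learning, and the hard distributions change with the target accuracy. The same is true of the lower bounds of Hanneke and Yang (2015). Data efficiency compares two learners on one fixed distribution.

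Our results suggest that a pilot study should estimate the spread of the inputs near the boundary as well as the error. They also support keeping a substantial share of random queries. Since $\psi(1/2,\lambda)\le2\psi(\alpha,\lambda)$ for every $\alpha$, the choice $\alpha=1/2$ guarantees at least $\mathrm{DE}^*/2$ without knowledge of $\eta$ or $s$.

The results are asymptotic and concern the worst case. They do not describe small budgets, and they are consistent with the correlation that Mussmann and Liang observed. They show that, asymptotically, a dimension-free inverse-error law must rest on the geometry of the inputs, whichever algorithm is used.

## 5 Appendix

### 5.1 Notation

Let $m=d-1$ and $\|\theta\|_C^2=\theta^\top C\theta$.

Let $\zeta$ be uniform on $\{\pm\sqrt m\,e_j:1\le j\le m\}$, so that $\mathbb E\zeta=0$, $\mathbb E\zeta\zeta^\top=I$ and $\|\zeta\|^2=m$. It is empty when $d=1$.

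Let $\xi\in\mathbb R^d$ have i.i.d. coordinates whose density is smooth, even, positive at $0$ and supported in $[-1,1]$. A truncated, mollified Gaussian will do.

### 5.2 From Rates to Data Efficiency

*Proof of Lemma 3.1.* If $n\mathcal E_n\to c>0$, then for each $\gamma>0$ and all large $n$, $\mathcal E_n$ lies between $(c-\gamma)/n$ and $(c+\gamma)/n$. Hence $(\epsilon-\mathrm{Err})\,n(\epsilon)\to c$, which gives the first claim.

For the second, take $c'\in(0,c)$ and $n_j\to\infty$ with $\mathcal E_{n_j}(\mathcal A)\ge c'/n_j$. At $\epsilon_j=\mathrm{Err}+c'/n_j$, we have $n_{\mathcal A}(\epsilon_j)\ge n_j$ and $n_{\rm passive}(\epsilon_j)\sim c_0n_j/c'$. Let $c'\uparrow c$. ∎

### 5.3 Rates for Passive and Two-stage Learning

*Proof of Lemma 3.2.*

**Excess error.** For $w$ near $w^*$, the boundary of $w$ is $t=\theta\cdot u$ with $\theta=-w_u/w_t$. Assumption 3′ and uniform continuity of $p$ give

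$$
\mathrm{Err}(w)-\mathrm{Err}=\int\!\!\int_0^{\theta\cdot u}\tanh(t/2)\,p(t,z)\,dt\,dz=\frac{p_0}4\|w_u\|_C^2+o(\|w-w^*\|^2).\tag{4}
$$

**Independent examples.** Consider $k$ independent examples, not necessarily identically distributed, with inputs in $\operatorname{supp}p$. Suppose each has $\mathbb E\nabla\ell_{w^*}=0$. Let $\bar A$ and $\bar B$ be the averages of $\mathbb E\nabla^2\ell_{w^*}$ and $\mathrm{Cov}(\nabla\ell_{w^*})$, and suppose $\bar A\succeq cI$ with $c>0$.

Let $r\le1$. By Hoeffding's inequality, outside an event of probability $c_1e^{-c_2kr^2}$, the empirical gradient at $w^*$ has norm below $cr/4$ and the empirical Hessian at $w^*$ is at least $3cI/4$. The Hessian is Lipschitz in $w$, so it is then at least $cI/2$ on a ball of some fixed radius $r_0\le1$. For $r\le r_0$, the empirical loss on the sphere of radius $r$ exceeds its value at $w^*$. By convexity, the MLE $\hat w$ is unique and lies inside that sphere. Thus

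$$
\Pr[\|\hat w-w^*\|>r]\le c_1e^{-c_2kr^2}\qquad(r\le r_0),\tag{5}
$$

with constants depending only on $c$ and $P$.

By (4), $|\mathrm{Err}(w)-\mathrm{Err}|=O(\min\{\|w-w^*\|^2,r_0^2\})$. So (5) makes $k(\mathrm{Err}(\hat w)-\mathrm{Err})$ uniformly integrable over all such samples. If $\bar A\to A$ and $\bar B\to B$ as $k\to\infty$, then Taylor's theorem and Lindeberg's central limit theorem give $\sqrt k(\hat w-w^*)\Rightarrow N(0,A^{-1}BA^{-1})$. Therefore

$$
k\big(\mathbb E\,\mathrm{Err}(\hat w)-\mathrm{Err}\big)\to\frac{p_0}4\,\mathrm{tr}\big(C(A^{-1}BA^{-1})_{uu}\big).\tag{6}
$$

This proves the passive claim.

**Conditioning for $\mathrm{US}_\alpha$.** Let $k=n-n_{\rm seed}$. Let $S$ be the $k$ non-seed pool points with smallest $|w_0\cdot x|$, and let $\Delta$ be the largest of these values. Every uncertainty query lies in $S$.

Let $\mathcal G$ be generated by the seed data, the coin flips, the indices and inputs of $S$, and the indices of the queried points. The selection does not use the inputs outside $S$. So, given $\mathcal G$, the second-stage examples are independent. Those in $S$ have fixed inputs, and the others have law $P$ conditioned on $|w_0\cdot x|>\Delta$.

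Let $k_0$ count the uncertainty queries, and let $k_1$ count the queries outside $S$. For every fixed $\gamma>0$, the following hold with probability $1-o(1/n)$.

- $\|w_0-w^*\|\le\gamma$. This follows from (5) and $n_{\rm seed}=\Omega(n^\rho)$.
- $\Delta\le\gamma$. For $w_0$ near $w^*$, the slab $|w_0\cdot x|\le\gamma$ has probability bounded below. Since $n_{\rm pool}/n\to\infty$, a Chernoff bound applies.
- $|k_0/k-(1-\alpha)|\le\gamma$ and $|k_1/k-\alpha|\le\gamma$. These are Chernoff bounds, since each random query hits $S$ with conditional probability at most $k/(n_{\rm pool}-n)\to0$.

Fix a small $\gamma$ and call this $\mathcal G$-measurable event $\Omega_n$. On $\Omega_n$, the part of the support with $|w_0\cdot x|\le\Delta$ lies in $|t|\le t_0$. There, the gradient at $w^*$ has mean zero given $x$. It also has mean zero under $P$, and hence on the complement of this slab. So every second-stage example has mean-zero gradient given $\mathcal G$. The $k_1$ outside examples ensure $\bar A\succeq cI$ on $\Omega_n$, for a fixed $c>0$.

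The $k_0$ closest points are all queried. Given the seed, the coins and the next smallest value $\Delta'$ of $|w_0\cdot x|$, they form an i.i.d. sample from the slab $|w_0\cdot x|<\Delta'$. In probability, $w_0\to w^*$ and $\Delta'\to0$. By continuity of $p$, the law on this slab converges weakly to the law of $x$ given $t=0$. Under that law, the Hessian and the gradient covariance both average to $\tilde C/4$.

The remaining $k-k_0-k_1$ examples number $o_P(n)$. Thus $\bar A\to A_\alpha$ and $\bar B\to B_\alpha$ in probability.

By (6), applied along almost surely convergent subsequences, $n(\mathbb E[\mathrm{Err}(\hat w)\mid\mathcal G]-\mathrm{Err})\mathbf 1_{\Omega_n}$ tends to $p_0V_\alpha/4$ in probability. It is bounded by (5), so its expectation converges too. The complement of $\Omega_n$ contributes $o(1)$. ∎

### 5.4 Rates for Arbitrary Learners

*Proof of Lemma 3.3.* Write $\mathcal E_n(\theta)$ for the excess error under $P_\theta$. It is nonnegative and continuous in $\theta$.

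Suppose the claim fails. Then for some rational $c\ge0$ and integer $N$, the set

$$
\Theta=\{\theta:\ p_\theta>0,\ \ c<p_\theta\Gamma_\theta/4,\ \ n\mathcal E_n(\theta)\le c\text{ for all }n\ge N\}
$$

has positive measure. Choose a Lebesgue density point $\theta_0\in\Theta$. After the change of variables $t\mapsto t-\theta_0\cdot u$, we may take $\theta_0=0$ and write $C=C_0$.

Fix $L>0$. On the cube $[-L/\sqrt n,L/\sqrt n]^d$, put the prior

$$
\varpi_n(\theta)=\prod_j\frac{\sqrt n}L\cos^2\!\Big(\frac{\pi\sqrt n\,\theta_j}{2L}\Big).
$$

It is at most $2^d$ times the uniform density, so the prior mass outside $\Theta$ tends to $0$.

**From a classifier to an estimator.** Let $Z$ be the projection of $\operatorname{supp}p$ onto $z$, and let $h=(L/\sqrt n)\max_Z\|u\|_1$. Then $|\theta\cdot u|\le h$ on the cube. For the output classifier $\hat y$, define

$$
T(z)=-h+\mathrm{Leb}\{t\in[-h,h]:\hat y(t,z)=-1\}.
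$$

For fixed $z$, let $a_+$ and $a_-$ be the lengths of the parts of $[-h,h]$, above and below $\theta\cdot u$, where $\hat y$ disagrees with the Bayes rule. Then $T(z)-\theta\cdot u=a_+-a_-$. The integral of $|t-\theta\cdot u|$ over these parts is at least

$$
\tfrac12(a_+^2+a_-^2)\ge\tfrac12\big(T(z)-\theta\cdot u\big)^2.
$$

The excess error of $\hat y$ is the integral of $|\tanh((t-\theta\cdot u)/2)|\,p(t,z)$ over the disagreement region. On $[-h,h]\times Z$, this integrand is uniformly $\frac12|t-\theta\cdot u|\,p(0,z)+o(h)$. So, uniformly in $\hat y$ and $\theta$, the excess error is at least

$$
\frac14\int\big(T(z)-\theta\cdot u\big)^2p(0,z)\,dz-o(1/n).
$$

Let $\hat\theta\cdot u$ be the projection of $T$ onto affine functions in $L^2(p(0,z)\,dz)$. The last integral is at least $p_0\|\hat\theta-\theta\|_C^2$ and at most $4h^2p_0$. We use $n\mathcal E_n(\theta)\le c$ on $\Theta$, and $\|\hat\theta-\theta\|_C^2\le4h^2=O(1/n)$ off $\Theta$. Averaging over the prior gives

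$$
\limsup_n\ \frac{p_0}4\,n\,\mathbb E\|\hat\theta-\theta\|_C^2\le c.\tag{7}
$$

**The information bound.** Given the learner's randomness, including its pool, each query is a function of the earlier labels. The joint density of $\theta$ and the labels is therefore $\varpi_n(\theta)\prod_i\sigma(y_i(t_i-\theta\cdot u_i))$.

Let $U$ be the gradient of its logarithm in $\theta$. The prior vanishes on the boundary of the cube, so integration by parts gives $\mathbb E[U(\hat\theta-\theta)^\top]=I$. By Cauchy–Schwarz,

$$
(\mathrm{tr}\,CG)^2=\big(\mathbb E[(\hat\theta-\theta)^\top CGU]\big)^2\le\mathbb E\|\hat\theta-\theta\|_C^2\ \cdot\ \mathbb E[U^\top GCGU].
$$

The vector $U$ is the prior score plus $n$ martingale differences. The prior score has covariance $(\pi^2n/L^2)I$. The $i$th difference has conditional covariance $g(t_i-\theta\cdot u_i)u_iu_i^\top$. Hence

$$
\frac1n\mathbb E[U^\top GCGU]\le\max_{\operatorname{supp}p}g(t)\,u^\top GCGu+\frac{\pi^2}{L^2}\mathrm{tr}(GCG)+o(1).
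$$

Combining this with (7) and letting $L\to\infty$ gives $c\ge p_0\Gamma_0/4$. This contradicts $0\in\Theta$. ∎

### 5.5 The Guarantee

*Proof of Lemma 3.4.* We have $g(t)=\sigma(-|t|)(1-\sigma(-|t|))$ and $\mathbb E\,\sigma(-|t|)=\mathrm{Err}\le\eta$. Jensen's inequality gives $v\le\eta(1-\eta)=1/(4K)$.

Next, $M\preceq\mathcal I_{uu}=vC_1$. Together with $C\succeq sC_1$, this gives $\lambda_i\ge sK$ for all $i$. The bias entries of $C$ and $C_1$ both equal $1$. So the Rayleigh quotient in the bias direction gives $\lambda_1\ge1/(4v)\ge K$.

Let $F=\inf_\Lambda f(\alpha,\cdot)$ and

$$
H(\lambda)=\lambda-F\psi(\alpha,\lambda)=\lambda\Big(1-\frac F{\alpha+(1-\alpha)\lambda}\Big).
$$

By the definition of $F$, we have $H(K)+mH(\lambda)\ge0$ for all $\lambda\in\Lambda$. Taking $\lambda=K$ shows $H(K)\ge0$. Both factors of $H$ are then nonnegative and nondecreasing on $[K,\infty)$. Therefore

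$$
\sum_iH(\lambda_i)\ge H(K)+\sum_{i\ge2}H(\min\{\lambda_i,K\})\ge H(K)+m\inf_\Lambda H\ge0.
$$

By (3), this says $\mathrm{DE}(\mathrm{US}_\alpha,P)\ge F$. ∎

### 5.6 The Hard Distributions

*Proof of Lemma 3.5.* By continuity, it suffices to treat $\lambda\in(sK,K)$. Choose $\eta'<\eta$ close enough to $\eta$ that $K'=1/(4\eta'(1-\eta'))$ satisfies $\lambda/K'>s$. Let $f_{K'}$ be (2) with $K'$ in place of $K$.

**Construction.** Define $\tau>0$ by $\sigma(-\tau)=\eta'$, and let $R^2=K'/\lambda>1$. Draw a center in $(t,z)$ coordinates as follows:

- $(0,\zeta)$ with probability $\delta$;
- $(\tau,R\zeta)$ or $(-\tau,R\zeta)$, each with probability $(1-\delta)/2$.

Add independent noise $\delta\xi$, and let $p$ be the resulting density.

Consider $P_\theta$ at $\theta=0$. For small $\delta$, only the first kind of cluster meets the boundary, and $p_0>0$. As $\delta\to0$,

$$
\mathrm{Err}\to\eta',\qquad C\to I,\qquad C_1\to\mathrm{diag}(1,R^2I),\qquad M\to\tfrac14\,\mathrm{diag}(1/K',\,I/\lambda).
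$$

So $s(P_0)\to\lambda/K'>s$, and $(\lambda_1,\dots,\lambda_d)\to(K',\lambda,\dots,\lambda)$. By (3), $\mathrm{DE}(\mathrm{US}_\alpha,P_0)\to f_{K'}(\alpha,\lambda)$. Letting $\eta'\uparrow\eta$ proves the claim about $\mathrm{US}_\alpha$.

**The certificate.** For $\alpha\in[0,1]$, define

$$
a=1-\alpha+\frac\alpha{K'},\qquad b=1-\alpha+\frac\alpha\lambda,\qquad W=\frac1a+\frac mb.
$$

Then $f_{K'}(\alpha,\lambda)=(K'+m\lambda)/W$. Also define

$$
X_0=\frac1{a^2}+\frac m{b^2},\qquad X_1=\frac1{K'a^2}+\frac m{\lambda b^2}.
$$

Direct calculation gives $dW/d\alpha=X_0-X_1$ and $(1-\alpha)X_0+\alpha X_1=W$.

Now fix $\alpha$ minimizing $W$. There are three cases.

- If $0<\alpha<1$, then $X_0=X_1=W$.
- If $\alpha=0$, then $X_1\le X_0=W$.
- If $\alpha=1$, then $X_0\le X_1=W$.

In each case, $\max\{X_0,X_1\}=W$.

Take $G=\mathrm{diag}(1/a,\,I/b)$, so that $\mathrm{tr}\,G=W$. The quantity $g(t)\,u^\top G^2u$ equals $X_0/4$ at every center $(0,\zeta)$ and $X_1/4$ at every center $(\pm\tau,R\zeta)$. The support shrinks to these centers, so $\Gamma_0\to W^2/(W/4)=4W$. Also $V_1\to4(K'+m\lambda)$. Thus

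$$
V_1/\Gamma_0\to\max_\alpha f_{K'}(\alpha,\lambda)\qquad\text{as }\delta\to0.
$$

**Conclusion.** Given $\gamma>0$, fix $\delta$ small. The quantities $\mathrm{Err}$, $s(P_\theta)$, $p_\theta$, $V_1$ and $\Gamma_\theta$ are continuous in $\theta$ at $0$. So, throughout some ball around $0$,

$$
P_\theta\in\mathcal P(d,\eta,s)\qquad\text{and}\qquad V_1/\Gamma_\theta\le\max_\alpha f_{K'}(\alpha,\lambda)+\gamma.
$$

By Lemmas 3.1–3.3, $\mathrm{DE}(\mathcal A,P_\theta)\le V_1/\Gamma_\theta$ for almost every $\theta$ in that ball. Let $\gamma\to0$ and $\eta'\uparrow\eta$. ∎

**Remark.** The vanishing mass near the boundary is needed only for the exact constant. Give the boundary clusters mass $\eta$, and take $\eta'=\eta/2$, $R^2=K'$ and $G=I$. For small $\delta$, the error is below $\eta$, and more than half of it comes from the boundary clusters. We have $\lim V_1\le4(1/\eta+m)$ and $\Gamma_0\to4d$. So every learner still has $\mathrm{DE}\le1+1/(d\eta)$ for almost every small $\theta$.

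### 5.7 Solving the Game

*Proof of Corollary 3.1.* Fix $\alpha\in(0,1)$. Let $j(\lambda)=\alpha+(1-\alpha)\lambda$, $J=j(K)$ and $r=\sqrt{\alpha/J}\in(0,1)$. Then $J=K/(1+(K-1)r^2)$, so $\alpha$ and $r$ are related as stated.

Write $D=D(r)$. Its definition reads $\sqrt D=\sqrt J\,(1+r\sqrt d)/(r+\sqrt d)$. This rearranges to

$$
J-\sqrt{\alpha D}=\sqrt{dJ}\,\big(\sqrt D-\sqrt\alpha\big).\tag{8}
$$

For every $\lambda>0$, writing $j=j(\lambda)$,

$$
(1-\alpha)\big(\lambda-D\psi(\alpha,\lambda)\big)=\frac{(j-\alpha)(j-D)}j=\frac{(j-\sqrt{\alpha D})^2}j-\big(\sqrt D-\sqrt\alpha\big)^2.
$$

Add this identity at $K$ to $m$ times the identity at $\lambda$. By (8),

$$
(1-\alpha)\Big(K+m\lambda-D\big[\psi(\alpha,K)+m\psi(\alpha,\lambda)\big]\Big)=\frac{m\,(j-\sqrt{\alpha D})^2}j\ge0.
$$

Hence $f(\alpha,\lambda)\ge D$, with equality when $j(\lambda)=\sqrt{\alpha D}$. Since $r<(1+r\sqrt d)/(r+\sqrt d)\le1$, we have $\alpha<D\le J$. So equality occurs at some $\lambda\in(0,K)$, and $\inf_\Lambda f(\alpha,\cdot)=D(r)$.

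At the endpoints, $\inf_\Lambda f(0,\cdot)=K/d=D(0)$ and $f(1,\cdot)=1=D(1)$. Also $f(\alpha,1)\le(K+m)/d$ for all $\alpha$. With Theorem 3.1, this proves parts 1 and 2.

For part 3, we compute

$$
\frac12\,\frac{D'(r)}{D(r)}=\frac{d-1}{(1+r\sqrt d)(r+\sqrt d)}-\frac{(K-1)r}{1+(K-1)r^2}.
$$

This has the sign of $d-1-(K-1)r(\sqrt d+2r+\sqrt d\,r^2)$, which is nonnegative at $r=0$ and strictly decreasing. So $\max D=D(1)=1$ exactly when $d-1\ge2(K-1)(\sqrt d+1)$, that is, when $\sqrt d\ge2K-1$. Otherwise the maximum is at the unique root in $[0,1)$, and it exceeds $1$. ∎

### 5.8 The Calibrated Example

*Proof of Theorem 3.2.*

**Inputs.** Define $\tau$ by $\sigma(-\tau)=\eta$. Let $\bar t$ be $0$ with probability $\delta$, and $\pm\tau$ with probability $(1-\delta)/2$ each. Independently, let $\bar z=\zeta$ with probability $\eta$ (the *outer* clusters), and $\bar z=0$ otherwise. Put $(t,z)=(\bar t,\bar z)+\delta\xi$. For small $\delta$, the clusters are disjoint.

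**Labels.** For $|t|\le\tau/2$, let $P(y\mid x)=\sigma(yt)$. Elsewhere, let $y\ne\mathrm{sgn}(t)$ with probability

$$
\frac q\eta\,\sigma(-|t|)\ \text{ on the outer clusters},\qquad\frac{1-q}{1-\eta}\,\sigma(-|t|)\ \text{ on the others}.
$$

For small $\delta$, these are valid probabilities on the support.

**Assumptions.** Given $t$, the two probabilities average to $\sigma(-|t|)$, so the model is calibrated. The population gradient at $(1,0)$ vanishes in the $t$ and bias coordinates by calibration, and in the $z$ coordinates by the symmetry $z\mapsto-z$. Thus $w^*=(1,0)$, Assumptions 2 and 3′ hold, and $\mathrm{Err}\to\eta$.

The density is a smooth, compactly supported product, symmetric in $t$. This gives the support and Lipschitz assumptions of Mussmann and Liang. Well-specification in a slab gives their local gradient condition, and (4) gives their conditions on the zero-one loss. Their non-degeneracy conditions are immediate.

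**Active rate.** The distribution is invariant under $(t,y)\mapsto(-t,-y)$, so the $tu$ blocks of $A_\alpha$ and $B_\alpha$ vanish. As $\alpha\to0$, both $uu$ blocks tend to $C/4$. Hence $V_\alpha\to4d$.

**Passive rate.** As $\delta\to0$, we have $C\to\mathrm{diag}(1,\eta I)$ and $(A_1)_{uu}\to\eta(1-\eta)\,\mathrm{diag}(1,\eta I)$. On the outer clusters near $t=\pm\tau$, the probability that $y\ne\mathrm{sgn}(t)$ tends to $q$. Therefore

$$
(B_1)_{uu}\to\mathrm{diag}\Big(\eta(1-\eta),\ \eta\big[q(1-\eta)^2+(1-q)\eta^2\big]I\Big).
$$

It follows that

$$
V_1\to4K+m\left(\frac q{\eta^2}+\frac{1-q}{(1-\eta)^2}\right).
$$

Lemmas 3.1 and 3.2 give $\mathrm{DE}(\mathrm{US}_\alpha,Q_\delta)=V_1/V_\alpha$, which completes the proof. ∎
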